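# A Short Correctness Proof for the Bottom-up Evaluation of First Order LO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to simplify the proof of the main theorem of Bozzano, Delzanno and Martelli (2004) on LO$_\forall$, the linear logic programming language LO with universally quantified goals. The theorem says that provability, a concrete fixpoint semantics and an effective symbolic fixpoint semantics define the same set of facts. We prove it for all programs and for the original operators, read with the usual conventions on unifiers and new variables.

Our method is to read each output of the symbolic evaluation as a constraint. Soundness and completeness of the evaluation then become a single equivalence, proved by one induction on goals. The proof needs no continuity argument and no translation between signatures.

*Keywords:* linear logic, fixpoint semantics, bottom-up evaluation, unification.

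## 1 Introduction

Safety properties of infinite-state systems can often be checked by working backwards from an upward-closed set of unsafe states (Abdulla et al. 1996). Bozzano, Delzanno and Martelli (2004), cited below as BDM, carried this method over to first order linear logic. In their setting a system is an LO$_\forall$ program, a state is a multiset of atoms, and universal quantification creates fresh names. Backward reachability becomes bottom-up evaluation.

**Three Semantics.** BDM associate three objects with a program $P$. The *operational semantics* $O(P)$ is the set of provable multisets of atoms. The *fixpoint semantics* $F(P)$ comes from an operator $T_P$ on infinite families of sets. The *symbolic semantics* $\mathcal F_{sym}(P)$ is the least fixpoint of an effective operator $S_P$ based on multiset unification. Their main theorem is

$$O(P)=F(P)=[\![\mathcal F_{sym}(P)]\!]_{\Sigma_P}.$$

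**The Original Proof.** The difficult equality is the second one. The operator $S_P$ must merge the resources and substitutions computed for the two sides of an additive conjunction. It must also keep fresh names inside their scope. BDM prove soundness and completeness separately, with different invariants, by calculating with composed substitutions and multiset differences. They then translate between signatures by replacing constants with variables, and they prove that both operators are continuous. Altogether they use six lemmas and eleven inductions on derivations.

**Our Contribution.** We prove the same theorem for the same operators. As usual, most general unifiers are idempotent and variants use new variables. The proof rests on three observations.

1. An output of the symbolic evaluation is a *condition* on a substitution and a multiset. A least upper bound of substitutions is then a conjunction, and restricting a substitution to the relevant variables has no effect. One equivalence covers soundness and completeness in all signatures.
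2. The symbolic rules for atoms and for additive conjunction perform the same operation, which we call an *overlap*. One elementary lemma justifies both rules in both directions.
3. The iterates of $T_P$ count backchaining steps in proofs. This identifies both least fixpoints directly.

The only external result used for the main theorem is the existence of most general unifiers of first order terms.

### 1.1 Outline of the Paper

Notation is collected in Appendix A, and our two lemmas are proved in Appendix B. Section 2 discusses earlier work and Section 3 recalls the language. Section 4 proves the first equality and Section 5 the second. Section 6 recovers termination for monadic programs. Section 7 gives an example and Section 8 concludes.

## 2 Related Works

LO is due to Andreoli and Pareschi (1991). Its bottom-up semantics was developed for propositional programs in (Bozzano et al. 2002). The first order case appeared in preliminary form in (Bozzano et al. 2001) and then in BDM, and it was applied to security protocols in (Bozzano and Delzanno 2004). We are not aware of a shorter proof of the theorem than that of BDM.

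The three semantics below are those of BDM, as is the plan of relating the operators by $[\![S_P(I)]\!]=T_P([\![I]\!])$. Their completeness proof also contains the observation that a useful output cannot mention a constant outside its scope. We assume none of their results.

Viewing a substitution through its set of solutions is standard in unification theory (Eder 1985; Lassez et al. 1988) and in constraint logic programming (Jaffar and Lassez 1987). Palamidessi (1990) used least upper bounds of substitutions to simplify proofs about Horn programs. Constraints are used in (Bozzano et al. 2002) for propositional LO with the constant $\mathbf 1$. Delzanno (2007) uses an exact predecessor operator on constrained multisets, for rewrite rules without additive conjunction. Our contribution is to apply this viewpoint to the unmodified judgment of BDM, where conjunctions and quantifiers are nested freely.

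Cutting proofs at backchaining steps comes from focusing (Andreoli 1992). Transferring a least fixpoint along a commuting map comes from abstract interpretation (Cousot and Cousot 1979). Forward reasoning for first order intuitionistic linear logic is studied by Chaudhuri and Pfenning (2005). Scope conditions in unification are treated by Miller (1992) and, for modal logic programs, by Tokuo (2026).

## 3 The Language LO$_\forall$

We first fix the syntax and the proof system.

**Definition 3.1 (Programs).** With $A$ ranging over first order atoms, *goals* and *heads* are given by

$$G::=A\mid\top\mid\bot\mid G\mathbin{⅋}G\mid G\mathbin{\&}G\mid\forall x.G,\qquad H::=A\mathbin{⅋}\cdots\mathbin{⅋}A\mid\bot .$$

A *program* $P$ is a finite set of clauses $H\mathrel{\circ\!-}G$, each implicitly universally closed. The set of their variants is $\mathit{Vrn}(P)$. A *context* is a finite multiset of goals. A *fact* is a finite multiset of atoms, which may be empty and may contain variables. The fact $\widehat H$ consists of the atoms of $H$.

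Let $\Sigma_P$ be the signature of $P$, and $\mathit{Sig}_P$ the set of its extensions by finitely many new constants. All signatures below belong to $\mathit{Sig}_P$. The letters $\mathcal A,\mathcal B,\mathcal C,\mathcal M,\mathcal R$ denote facts.

**Definition 3.2 (Provability).** In a sequent $P\vdash_\Sigma\Delta$, the context $\Delta$ is over $\Sigma$. Proofs are finite trees built from the five *right rules*

$$\frac{}{P\vdash_\Sigma\top,\Delta}\qquad
\frac{P\vdash_\Sigma\Delta}{P\vdash_\Sigma\bot,\Delta}\qquad
\frac{P\vdash_\Sigma G_1,G_2,\Delta}{P\vdash_\Sigma G_1\mathbin{⅋}G_2,\Delta}$$

$$\frac{P\vdash_\Sigma G_1,\Delta\qquad P\vdash_\Sigma G_2,\Delta}{P\vdash_\Sigma G_1\mathbin{\&}G_2,\Delta}\qquad
\frac{P\vdash_{\Sigma,c}G[c/x],\Delta}{P\vdash_\Sigma\forall x.G,\Delta}\ (c\notin\Sigma)$$

and the *backchaining* rule

$$\frac{P\vdash_\Sigma G\gamma,\mathcal M}{P\vdash_\Sigma\widehat H\gamma,\mathcal M}\ bc,$$

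where $(H\mathrel{\circ\!-}G)\in\mathit{Vrn}(P)$ and $\gamma$ is any substitution over $\Sigma$.

**Definition 3.3 (Operational Semantics).** $O(P)$ is the set of facts $\mathcal A$ such that $P\vdash_{\Sigma_P}\mathcal A$ is provable.

## 4 A Bottom-up Semantics

A *concrete interpretation* $J$ assigns to each signature $\Sigma$ a set $J_\Sigma$ of facts over $\Sigma$. Inclusion and union are taken componentwise.

**Definition 4.1 (Satisfiability Judgment).** For $\Delta$ and $\mathcal M$ over $\Sigma$, the judgment $J\models_\Sigma\Delta\blacktriangleright\mathcal M$ is generated by these rules:

- $J\models_\Sigma\mathcal A\blacktriangleright\mathcal M$ if $\mathcal A+\mathcal M\in J_\Sigma$;
- $J\models_\Sigma\top,\Delta\blacktriangleright\mathcal M$ always;
- $J\models_\Sigma\bot,\Delta\blacktriangleright\mathcal M$ if $J\models_\Sigma\Delta\blacktriangleright\mathcal M$;
- $J\models_\Sigma G_1\mathbin{⅋}G_2,\Delta\blacktriangleright\mathcal M$ if $J\models_\Sigma G_1,G_2,\Delta\blacktriangleright\mathcal M$;
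- $J\models_\Sigma G_1\mathbin{\&}G_2,\Delta\blacktriangleright\mathcal M$ if $J\models_\Sigma G_i,\Delta\blacktriangleright\mathcal M$ for $i=1,2$;
- $J\models_\Sigma\forall x.G,\Delta\blacktriangleright\mathcal M$ if $J\models_{\Sigma,c}G[c/x],\Delta\blacktriangleright\mathcal M$ for some $c\notin\Sigma$.

**Definition 4.2 (Fixpoint Semantics).** With $\gamma$ ranging over substitutions over $\Sigma$, let

$$T_P(J)_\Sigma=\{\widehat H\gamma+\mathcal M\mid(H\mathrel{\circ\!-}G)\in\mathit{Vrn}(P),\ J\models_\Sigma G\gamma\blacktriangleright\mathcal M\}.$$

We put $F(P)=(\mathit{lfp}(T_P))_{\Sigma_P}$.

The least fixpoint can be described directly. Let $O^k_\Sigma$ be the set of facts $\mathcal A$ such that $P\vdash_\Sigma\mathcal A$ has a proof with at most $k$ uses of $bc$ on each branch. Then $O^\omega=\bigcup_kO^k$ consists of all provable facts.

**Proposition 1.** For every program $P$ and every $k$, we have $T_P^k(\emptyset)=O^k$. The operator $T_P$ is monotonic and has least fixpoint $O^\omega$. In particular, $F(P)=O(P)$.

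*Proof.* Read $J\models_\Sigma\Delta\blacktriangleright\mathcal M$ as the sequent $P\vdash_\Sigma\Delta,\mathcal M$. No right rule acts on the atoms of $\mathcal M$, so the last five rules of Definition 4.1 become exactly the right rules. Hence $\mathcal A\in T_P(J)_\Sigma$ says that $P\vdash_\Sigma\mathcal A$ is derivable, by right rules followed by one $bc$, from sequents $P\vdash_{\Sigma'}\mathcal B$ with $\mathcal B\in J_{\Sigma'}$.

A fact can only be the conclusion of $bc$, and any other context can only be the conclusion of a right rule. Take a proof of a fact, and cut each branch at the first fact strictly above the root, if there is one. What remains is a derivation of the kind just described. Conversely, grafting proofs onto the open leaves of such a derivation gives a proof. Thus $T_P(O^k)=O^{k+1}$ and $T_P(O^\omega)=O^\omega$. Also $O^0=\emptyset$.

Finally, $T_P$ is monotonic because enlarging $J$ only allows more leaves. So every fixpoint contains each $T_P^k(\emptyset)=O^k$, and hence contains $O^\omega$. ∎

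## 5 An Effective Semantics

In the symbolic semantics, a fact stands for every fact that contains one of its instances.

**Definition 5.1 (Abstract Interpretations).** An *abstract interpretation* $I$ is a set of facts over $\Sigma_P$. Its *denotation* is the concrete interpretation

$$[\![I]\!]_\Sigma=\{\mathcal A\text{ over }\Sigma\mid\mathcal B\sigma\preccurlyeq\mathcal A\text{ for some }\mathcal B\in I\text{ and some }\sigma\}.$$

Only the values of $\sigma$ on $FV(\mathcal B)$ matter, so $\sigma$ can be taken over $\Sigma$. The *abstract domain* consists of the classes of interpretations with equal denotation, ordered by inclusion of denotations.

One operation occurs twice in the abstract judgment of BDM, so we give it a name.

**Definition 5.2 (Overlap).** An *overlap* of $\mathcal B$ with $\mathcal A$ is a pair

$$(\mathcal R,\mu)=(\mathcal B\setminus\mathcal B',\ \mathit{mgu}(\mathcal B',\mathcal A')),$$

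where $\mathcal B'\preccurlyeq\mathcal B$ and $\mathcal A'\preccurlyeq\mathcal A$ have the same size, possibly zero.

**Definition 5.3 (Abstract Satisfiability Judgment).** For $\Delta$, $\mathcal C$ and $\theta$ over $\Sigma$, the judgment $I\Vdash_\Sigma\Delta\blacktriangleright\mathcal C\blacktriangleright\theta$ is generated by the rules below. With $I$ fixed, we read it as "$(\mathcal C,\theta)$ is an *output* of $\Delta$ at $\Sigma$". The signature is $\Sigma$ unless another is mentioned.

- A fact $\mathcal A$ has the output $(\mathcal C,\mu_{|FV(\mathcal A,\mathcal C)})$ if $\mathcal B$ is a variant of an element of $I$ and $(\mathcal C,\mu)$ is an overlap of $\mathcal B$ with $\mathcal A$.
- The context $\top,\Delta$ has the output $(\epsilon,\mathit{nil})$.
- The context $\bot,\Delta$ has every output of $\Delta$.
- The context $G_1\mathbin{⅋}G_2,\Delta$ has every output of $G_1,G_2,\Delta$.
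- Let $(\mathcal C_i,\theta_i)$ be an output of $G_i,\Delta$ for $i=1,2$, and let $(\mathcal R,\mu)$ be an overlap of $\mathcal C_2$ with $\mathcal C_1$. Put $\mathcal C=\mathcal C_1+\mathcal R$. If the least upper bound exists, then $G_1\mathbin{\&}G_2,\Delta$ has the output
$$\big(\mathcal C,\ (\theta_1\uparrow\theta_2\uparrow\mu)_{|FV(G_1,G_2,\Delta,\mathcal C)}\big).$$
- For $c\notin\Sigma$, the context $\forall x.G,\Delta$ has every output of $G[c/x],\Delta$ at $\Sigma,c$ in which $c$ does not occur.

Unification creates no symbols, so these rules do produce outputs over $\Sigma$.

**Remark 5.4.** As in BDM, each variant uses new variables. To make this precise, we give a derivation a *supply*: an infinite set $N$ of variables that are not free in its context. The rule for facts takes the variables of $\mathcal B$ from $N$. The rule for $\&$ splits $N$ into two disjoint infinite parts, one for each premise. The other rules pass $N$ on. Unification creates no variables, so every rule preserves the following property of an output $(\mathcal C,\theta)$ of $\Delta$:

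$$\mathit{Dom}(\theta)\subseteq FV(\Delta,\mathcal C),\qquad FV(\mathcal C)\cup\mathit{Var}(\theta)\subseteq FV(\Delta)\cup N.\tag{1}$$

**Definition 5.5 (Symbolic Fixpoint Operator).** Using supplies disjoint from the variables of the clause, let

$$S_P(I)=\{(\widehat H+\mathcal C)\theta\mid(H\mathrel{\circ\!-}G)\in\mathit{Vrn}(P),\ I\Vdash_{\Sigma_P}G\blacktriangleright\mathcal C\blacktriangleright\theta\}.$$

We can now introduce the notion on which the proof rests.

**Definition 5.6 (Acceptance).** Relative to a context $\Delta$, a pair $(\mathcal C,\theta)$ *accepts* $(\gamma,\mathcal M)$ if some substitution $\delta$ satisfies

$$\delta=\gamma\text{ on }FV(\Delta),\qquad\theta\le\delta,\qquad\mathcal C\delta\preccurlyeq\mathcal M .$$

We call $\delta$ a *witness*. It may be over any signature.

We need two elementary properties.

**Lemma 1 (Locality).**

(i) If $\theta\le\delta$ and $\delta'=\delta$ on $\mathit{Var}(\theta)$, then $\theta\le\delta'$.

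(ii) Relative to $\Delta$, the pairs $(\mathcal C,\theta)$ and $(\mathcal C,\theta_{|FV(\Delta,\mathcal C)})$ accept the same pairs $(\gamma,\mathcal M)$.

**Lemma 2 (Overlap).** We have $\mathcal B\delta\preccurlyeq\mathcal A\delta+\mathcal M$ if and only if $\mu\le\delta$ and $\mathcal R\delta\preccurlyeq\mathcal M$ for some overlap $(\mathcal R,\mu)$ of $\mathcal B$ with $\mathcal A$.

Both are proved in Appendix B. They give the exact relation between the two judgments.

**Proposition 2 (Meaning of the Outputs).** Let $I$ be an abstract interpretation and let $\Sigma\subseteq\Sigma'$. Let $\Delta$ be over $\Sigma$, and let $\gamma$ and $\mathcal M$ be over $\Sigma'$. Then, for any supply,

$$[\![I]\!]\models_{\Sigma'}\Delta\gamma\blacktriangleright\mathcal M\iff\text{some output of }\Delta\text{ at }\Sigma\text{ accepts }(\gamma,\mathcal M).$$

*Proof.* We use induction on the number of logical symbols in $\Delta$. If $\Delta$ is not a fact, a derivation on either side ends with the rule for some non-atomic member of $\Delta$. It suffices to prove the equivalence for each choice of that member.

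*Case $\Delta=\mathcal A$.* The left side says that $\mathcal A\gamma+\mathcal M$ contains an instance of a variant $\mathcal B$ of an element of $I$. We can take the variables of $\mathcal B$ from the supply, so that none occurs in $\mathcal A$. The left side then says that

$$\mathcal B\delta\preccurlyeq\mathcal A\delta+\mathcal M$$

for some such $\mathcal B$ and some $\delta$ equal to $\gamma$ on $FV(\mathcal A)$. By Lemma 2, this means that an overlap of some such $\mathcal B$ with $\mathcal A$ accepts $(\gamma,\mathcal M)$. By Lemma 1(ii), that is the right side.

*Case $\top$.* Both sides hold, with witness $\gamma$.

*Cases $\bot$ and ⅋.* Both judgments pass to the same smaller context, which has the same free variables. The inductive hypothesis applies.

*Case $\Delta=G_1\mathbin{\&}G_2,\Delta'$.* Fix any splitting $N_1,N_2$ of the supply. By the inductive hypothesis, the left side says that each $G_i,\Delta'$ has an output $(\mathcal C_i,\theta_i)$ that accepts $(\gamma,\mathcal M)$. Two such outputs both accept if and only if a single $\delta$ satisfies

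$$\delta=\gamma\text{ on }FV(\Delta),\qquad\theta_1\le\delta,\quad\theta_2\le\delta,\qquad\mathcal C_1\delta\preccurlyeq\mathcal M,\quad\mathcal C_2\delta\preccurlyeq\mathcal M.\tag{2}$$

Indeed, such a $\delta$ is a witness for both. Conversely, given witnesses $\delta_1$ and $\delta_2$, let $\delta$ be $\delta_i$ on $N_i$ and $\gamma$ elsewhere. By (1), $\delta$ agrees with $\delta_i$ on all variables of $\mathcal C_i$ and $\theta_i$. So (2) follows from Lemma 1(i).

When $\mathcal C_1\delta\preccurlyeq\mathcal M$, write $\mathcal M=\mathcal C_1\delta+\mathcal M'$. By Lemma 2, the last condition of (2) then says that $\mu\le\delta$ and $\mathcal R\delta\preccurlyeq\mathcal M'$ for some overlap $(\mathcal R,\mu)$ of $\mathcal C_2$ with $\mathcal C_1$. By property (U2) of Appendix A, (2) therefore holds if and only if some such overlap satisfies

$$\delta=\gamma\text{ on }FV(\Delta),\qquad\theta_1\uparrow\theta_2\uparrow\mu\le\delta,\qquad(\mathcal C_1+\mathcal R)\delta\preccurlyeq\mathcal M.$$

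By Lemma 1(ii), such a $\delta$ exists exactly when the corresponding output of $\Delta$ accepts $(\gamma,\mathcal M)$.

*Case $\Delta=\forall x.G,\Delta'$.* Rename $x$ so that it does not occur in $\gamma$. Put $\Delta_c=G[c/x],\Delta'$, which has the same free variables as $\Delta$. By the inductive hypothesis for $\Sigma,c\subseteq\Sigma',c$, the left side says:

> for some $c\notin\Sigma'$, an output $(\mathcal C,\theta)$ of $\Delta_c$ at $\Sigma,c$ accepts $(\gamma,\mathcal M)$.

The right side differs from this in two ways. First, it only asks that $c\notin\Sigma$. But we can exchange $c$ with a constant outside $\Sigma'$ throughout a derivation. This leaves $I$, $\Delta$ and every output over $\Sigma$ unchanged, so we may assume $c\notin\Sigma'$.

Second, it asks that $c$ not occur in $(\mathcal C,\theta)$. This is automatic for an accepting output. Let $\delta$ be a witness. Since $c$ occurs in neither $\gamma$ nor $\mathcal M$, it occurs neither in $\mathcal C$ nor in $y\delta$ for any $y\in FV(\Delta,\mathcal C)$. As $y\delta$ is an instance of $y\theta$, it does not occur in $y\theta$ either. By (1), these variables $y$ include all of $\mathit{Dom}(\theta)$. ∎

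**Proposition 3.** For every program $P$ and abstract interpretation $I$, we have $[\![S_P(I)]\!]=T_P([\![I]\!])$.

*Proof.* Fix a fact $\mathcal A$ over $\Sigma$, a clause variant $H\mathrel{\circ\!-}G$, and a supply disjoint from its variables. It suffices to show that the following are equivalent.

(a) $\mathcal A=\widehat H\gamma+\mathcal M$ and $[\![I]\!]\models_\Sigma G\gamma\blacktriangleright\mathcal M$, for some $\gamma$ and $\mathcal M$ over $\Sigma$.

(b) $(\widehat H+\mathcal C)\theta\sigma\preccurlyeq\mathcal A$, for some output $(\mathcal C,\theta)$ of $G$ at $\Sigma_P$ and some $\sigma$.

Assume (a). Proposition 2 gives an output $(\mathcal C,\theta)$ that accepts $(\gamma,\mathcal M)$, with a witness $\delta$. By (1), the variables of $H$ that are not free in $G$ occur in neither $\mathcal C$ nor $\theta$. By Lemma 1(i), we may assume $\delta=\gamma$ on these variables too. Writing $\delta=\theta\sigma$, we get $(\widehat H+\mathcal C)\theta\sigma=\widehat H\gamma+\mathcal C\delta\preccurlyeq\mathcal A$.

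Assume (b), and take $\sigma$ over $\Sigma$. Put $\gamma=\theta\sigma$ and $\mathcal M=\mathcal A\setminus\widehat H\gamma$. Then $(\mathcal C,\theta)$ accepts $(\gamma,\mathcal M)$ with witness $\gamma$, and Proposition 2 gives (a). ∎

The main theorem now follows.

**Theorem 1 (Soundness and Completeness).** For every LO$_\forall$ program $P$, the operator $S_P$ of Definition 5.5 is well defined and monotonic on the abstract domain. Its least fixpoint $\mathcal F_{sym}(P)$ is the class of $\bigcup_kS_P^k(\emptyset)$, and

$$O(P)=F(P)=[\![\mathcal F_{sym}(P)]\!]_{\Sigma_P}.$$

Moreover, $[\![S_P^k(\emptyset)]\!]=O^k$ for every $k$.

*Proof.* By Propositions 1 and 3, $[\![S_P(I)]\!]$ is a monotonic function of $[\![I]\!]$, and $[\![S_P^k(\emptyset)]\!]=T_P^k(\emptyset)=O^k$. Let $I^*=\bigcup_kS_P^k(\emptyset)$. Denotation preserves unions, so $[\![I^*]\!]=O^\omega$.

By Proposition 3, the class of $I$ is a fixpoint of $S_P$ exactly when $[\![I]\!]$ is a fixpoint of $T_P$. Since $O^\omega$ is the least fixpoint of $T_P$, the class of $I^*$ is the least fixpoint of $S_P$. Taking the component at $\Sigma_P$ gives the equalities. ∎

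**Remark 5.7.** BDM leave the class of most general unifiers open. The right-to-left implication of Proposition 2 remains valid when $\mu$ may be any unifier and $\uparrow$ any upper bound. So does the step from (b) to (a) above. Admitting other unifiers besides the idempotent ones therefore changes neither $[\![S_P(I)]\!]$ nor the theorem.

## 6 Ensuring Termination

The termination result of BDM needs nothing from their development beyond Theorem 1. To show this, we repeat their argument in short form. A program is *monadic* if it has no function symbols other than constants and its predicates have arity at most one.

We use the following consequence of the lemmas of Dickson (1913) and Higman (1952). Order vectors componentwise. Every infinite sequence $(v_k,w_k)$ in $\mathbb N^g\times(\mathbb N^d)^*$ has indices $i<j$ such that $v_i\le v_j$ and the list $w_i$ is termwise below a subsequence of $w_j$.

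**Corollary 1.** If $P$ is monadic, then $\mathcal F_{sym}(P)$ is the class of $S_P^k(\emptyset)$ for some $k$.

*Proof.* Otherwise, for each $k$ there is $\mathcal A_k\in S_P^{k+1}(\emptyset)$ outside $O^k_{\Sigma_P}$. There are finitely many ground atoms over $\Sigma_P$; let $v_k$ count their occurrences in $\mathcal A_k$. Let $w_k$ list, for each variable of $\mathcal A_k$, the vector counting the predicates applied to it. Indices $i<j$ as above give a substitution $\sigma$ with $\mathcal A_i\sigma\preccurlyeq\mathcal A_j$. Hence $\mathcal A_j\in O^{i+1}_{\Sigma_P}\subseteq O^j_{\Sigma_P}$, a contradiction. ∎

## 7 An Example

Consider the program

1. $use(u)\mathbin{⅋}use(u)\mathrel{\circ\!-}\top$
2. $both(x,y)\mathrel{\circ\!-}use(x)\mathbin{\&}use(y)$
3. $init\mathrel{\circ\!-}\forall z.\,use(z)$

Up to renaming, the first iteration produces the single fact $\{use(u),use(u)\}$.

In the second iteration, $use(x)$ has the output $(\{use(u)\},[u\mapsto x])$. It accepts $(\gamma,\mathcal M)$ exactly when $\mathcal M$ contains $use(x\gamma)$. The goal $use(y)$ has a similar output. When both accept, they use either different occurrences in $\mathcal M$ or the same one. These are the two overlaps, and clause 2 turns them into

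$$\{both(x,y),use(x),use(y)\}\qquad\text{and}\qquad\{both(x,x),use(x)\}.$$

For clause 3, the goal $use(c)$ has the output $(\{use(u)\},[u\mapsto c])$. It accepts $(\gamma,\mathcal M)$ only if $\mathcal M$ contains $use(c)$. This is impossible for a fresh $c$, so the rule for $\forall$ loses nothing by discarding that output.

## 8 Conclusions

We have proved the main theorem of BDM by giving each symbolic output an exact meaning. The table shows what takes the place of each part of the original proof.

| Original proof | Present proof |
|---|---|
| Two lemmas on $\models$ and two inductions for $O(P)=F(P)$ | Cutting proofs at backchaining steps |
| Separate soundness and completeness inductions for $\Vdash$ | One equivalence (Proposition 2) |
| Four calculations with multisets and substitutions, for facts and $\&$ | Lemmas 1 and 2 |
| Replacing constants by variables and back | Not needed, since acceptance mentions no signature |
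| Entailment criterion, monotonicity and compactness of $\Vdash$, continuity of $T_P$ and $S_P$ | Not needed, since $O^\omega$ is a fixpoint by inspection |

The proof also shows what each iteration computes: $S_P^k(\emptyset)$ denotes exactly the facts provable with at most $k$ backchaining steps on each branch.

## Appendix A. Some Notations

**Multisets.** We write $+$, $\setminus$, $\preccurlyeq$ and $\epsilon$ for multiset sum, difference, inclusion and the empty multiset. In contexts a comma also denotes the sum.

**Signatures.** New constants come from a fixed infinite set, and $\Sigma,c$ is $\Sigma$ extended by $c$. An expression or substitution is *over* $\Sigma$ if all its constant, function and predicate symbols lie in $\Sigma$. It may contain variables. The set of free variables is written $FV$, and formulas are identified up to renaming of bound variables.

**Substitutions.** Substitutions have finite domain, act on the right and avoid capture. The empty one is $\mathit{nil}$, and $\theta_{|W}$ is the restriction of $\theta$ to $W$. The set $\mathit{Var}(\theta)$ contains the variables on either side of a binding of $\theta$. We write $\theta\le\delta$ if $\delta=\theta\sigma$ for some $\sigma$.

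**Unifiers.** We use the unification theorem (Robinson 1965; Lassez et al. 1988). Every solvable finite system of equations has an idempotent solution $\mu$, containing only variables and symbols of the system, such that the solutions are exactly the $\delta\ge\mu$. By a most general unifier we mean any such $\mu$.

For facts $\mathcal A$ and $\mathcal B$ of equal size, each bijection between their occurrences gives a system of equations. The notation $\mathit{mgu}(\mathcal A,\mathcal B)$ stands for a most general unifier of any one of these systems. Thus:

**(U1)** $\mathcal A\delta=\mathcal B\delta$ if and only if $\mu\le\delta$ for some $\mu=\mathit{mgu}(\mathcal A,\mathcal B)$.

For idempotent $\theta$, the relation $\theta\le\delta$ is equivalent to $\delta=\theta\delta$. This says that $\delta$ solves the equations $x=x\theta$ for $x\in\mathit{Dom}(\theta)$. The least upper bound $\uparrow$ of idempotent substitutions is therefore a most general unifier of all their equations (Eder 1985; Palamidessi 1990). Thus:

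**(U2)** $\theta_1,\theta_2,\theta_3\le\delta$ if and only if $\theta_1\uparrow\theta_2\uparrow\theta_3$ exists and is $\le\delta$.

A restriction of an idempotent substitution is idempotent, so (U2) applies throughout Definition 5.3.

## Appendix B. Proofs of the Lemmas

**Proof of Lemma 1.** (i) Let $\delta=\theta\sigma$. Define $\sigma'$ as $\sigma$ on $\mathit{Var}(\theta)$ and as $\delta'$ elsewhere. For $y\in\mathit{Var}(\theta)$ we have $y\theta\sigma'=y\theta\sigma=y\delta'$. For any other $y$ we have $y\theta\sigma'=y\sigma'=y\delta'$. So $\delta'=\theta\sigma'$.

(ii) Acceptance says that some $\sigma$ satisfies $\theta\sigma=\gamma$ on $FV(\Delta)$ and $\mathcal C\theta\sigma\preccurlyeq\mathcal M$. This involves only the values of $\theta$ on $FV(\Delta,\mathcal C)$. ∎

**Proof of Lemma 2.** An inclusion $\mathcal B\delta\preccurlyeq\mathcal A\delta+\mathcal M$ matches the occurrences of $\mathcal B$ with distinct occurrences of $\mathcal A$ or $\mathcal M$. Let $\mathcal B'$ consist of those matched in $\mathcal A$, and let $\mathcal A'$ consist of their partners. Then

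$$\mathcal B'\delta=\mathcal A'\delta\qquad\text{and}\qquad(\mathcal B\setminus\mathcal B')\delta\preccurlyeq\mathcal M.$$

Conversely, if some $\mathcal B'\preccurlyeq\mathcal B$ and $\mathcal A'\preccurlyeq\mathcal A$ satisfy these two relations, adding them gives the inclusion. By (U1), the first relation says that $\mu\le\delta$ for some $\mu=\mathit{mgu}(\mathcal B',\mathcal A')$. ∎
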